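# STABILITY OF THE LIMIT OF THE FIXED POINT QUASICONVEX SUBGRADIENT METHOD UNDER COMPUTATIONAL INEXACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which solution the fixed point quasiconvex subgradient method computes and how far inexactness can move it. The objective is continuous and quasiconvex on a Hilbert space, and the constraint set is the fixed point set of a firmly nonexpansive mapping. We assume that a solution exists and that every unconstrained local minimizer lying in the constraint set is a global minimizer. We construct a nonexpansive retraction $\Pi$ of the constraint set onto the solution set that does not depend on the mapping used to describe the constraint.

In a separable space, the whole generated sequence converges weakly to a solution if the noise is summable, the step sizes are nonsummable, and the step sizes and subgradient errors stay below a problem-dependent threshold. For a given feasible point $a$, the threshold can be chosen so that the distance from the limit to $\Pi(a)$ is at most the initial distance to $a$, plus the total noise, plus any prescribed tolerance, provided the first two terms obey a given bound. Neither bounded iterates nor a Hölder condition is assumed. We also give explicit estimates for the metric projection and under error bound conditions.

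The threshold cannot be made independent of the objective. For one fixed linear mapping of the plane and every vanishing nonsummable step-size sequence, the exact method diverges for some Lipschitz quasiconvex objective.

2020 *Mathematics Subject Classification.* 47H09; 65K05; 90C26; 90C31; 90C32.

*Key words and phrases.* Quasiconvex optimization; fixed point constraint; inexact subgradient method; nonexpansive retraction; stability.

## 1. Introduction

This paper deals with minimizing a quasiconvex functional $f$ over the fixed point set $X$ of a firmly nonexpansive mapping $T$. Its subject is the point that a subgradient method produces for this problem.

The standard examples are ratios, such as cost per unit of output. Such a problem may have many solutions, and the user acts on the one that the algorithm returns. An estimate of the objective value does not tell us whether two executions with slightly different errors return nearly the same decision.

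Let us review what is known. Kiwiel [12] analyzed the projected quasiconvex subgradient method in Hilbert spaces, including convergence of its iterates for square-summable step sizes. Hu, Yang, and Sim [10] allowed errors and noise in the subgradients. Hishinuma and Iiduka [7] replaced the metric projection by a firmly nonexpansive mapping and obtained a convergent subsequence, with convergence of the whole sequence under further conditions on the problem.

In [8], which is our starting point, Hishinuma and Iiduka added noise in the mapping and asked how much the errors affect the solution obtained. Assuming bounded iterates and a Hölder condition, they estimated the objective value and the fixed point residual along a subsequence. Other work gives rates under growth conditions or strong quasiconvexity [9, 11], or describes fluctuations around critical sets of semialgebraic functions [5]. We are not aware of a result that controls the position of the limit within the solution set for a general quasiconvex objective, even when $T$ is a metric projection.

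For convex objectives, such control comes from monotonicity of the subdifferential. The subgradient flow is nonexpansive and converges weakly to a minimizer when one exists [6], and Kobayashi's inequality [13] compares its implicit discretizations. Stability and reproducibility estimates for convex subgradient methods are given in [1, 3]. Quasiconvex subgradients are not monotone, so these arguments do not apply to them. The closest quasiconvex results concern continuous time. Solutions of Moreau's sweeping process [15] depend nonexpansively on their initial points, and steepest descent curves of nested convex families in $\mathbb{R}^m$ are studied in [14]. We take from this theory the idea of comparing trajectories by their levels rather than by their clocks.

Suppose that $f$ is continuous, that the solution set $X^\star$ is nonempty, and that every unconstrained local minimizer of $f$ lying in $X$ is global. We construct a nonexpansive retraction $\Pi\colon X\to X^\star$ determined by $f$ and $X$ alone. Let $a\in X$, let the step sizes $v_k$ be nonsummable, let the weight given to $T$ be bounded away from zero, and let the total noise $E$ be finite. The main theorem (Theorem 3.7) proves that the whole sequence converges weakly to some $x_\infty\in X^\star$, and locates $x_\infty$, in three situations.

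(i) The space is separable, $T$ is **any** firmly nonexpansive mapping, and the step sizes and subgradient errors lie below a problem-dependent threshold. Given $M,\eta>0$, the threshold can be chosen so that
$$\|x_\infty-\Pi(a)\|\le\|x_1-a\|+E+\eta\quad\text{whenever }\|x_1-a\|+E\le M .$$
Thus, up to $\eta$, neither the initial error nor the noise is amplified over infinitely many iterations.

(ii) The iterates are feasible, as with an exact metric projection, the step sizes are square-summable, and the only inexactness is additive noise. Then
$$\|x_\infty-\Pi(a)\|\le\Big(\|x_1-a\|^2+\sum_k v_k^2\Big)^{1/2}+E .$$
This bound contains no constant of the problem, and it is sharp for the unrelaxed method.

(iii) The mapping $T$ satisfies a local error bound, the initial infeasibility and a power sum of the step sizes are small, and the noise is of the order of the step size. We obtain an explicit estimate involving all three kinds of inexactness in [8] when $X$ is bounded and $f$ satisfies Lipschitz and descent conditions typical of fractional programs. In finite dimensions and with additive noise only, a modified method needs none of these extra conditions on $X$ and $f$.

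We also show that the dependence on the objective in (i) is unavoidable (Theorem 3.11). Take $T(\xi,\zeta)=(\xi,\zeta/2)$ on $\mathbb{R}^2$ and any vanishing nonsummable step sizes. There are Lipschitz quasiconvex objectives without local minimizers for which the exact method is bounded and divergent, and others for which it is unbounded. Hence, for such step sizes chosen in advance, boundedness in [8] is not automatic, and boundedness does not imply convergence.

The proofs compare two sequences by advancing, at each stage, only the one with the larger objective value. For a general mapping the iterates may be close to $X$ only in the weak topology. We handle this by combining the comparison with Mazur's lemma.

Section 2 states the algorithm and the assumptions. Section 3 proves the main theorem and then examines its limits. Section 4 summarizes the results.

## 2. Mathematical Preliminaries

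Throughout, $H$ is a real Hilbert space with closed unit ball $\mathbf B$ and unit sphere $\mathbf S$. We write $\rightharpoonup$ for weak convergence, $s_+:=\max\{s,0\}$, and $P_X$ for the metric projection onto a closed convex set $X$. A functional $f\colon H\to\mathbb R$ is *quasiconvex* if all of its slices $\operatorname{lev}_{<\ell}f:=\{x: f(x)<\ell\}$ are convex. A mapping $T\colon H\to H$ is *firmly nonexpansive* if
$$\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2\qquad(x,y\in H).$$
Its fixed point set $\operatorname{Fix}(T)$ is closed and convex. Our problem is to
$$\text{minimize } f(x)\ \text{ subject to } x\in X:=\operatorname{Fix}(T), \tag{2.1}$$
and $f_\star$ and $X^\star$ denote its optimal value and solution set.

We use the following standard facts [4].

- A continuous quasiconvex functional is weakly lower semicontinuous.
- (Demiclosedness.) If $x_k\rightharpoonup x$ and $\|x_k-Tx_k\|\to0$, then $x\in\operatorname{Fix}(T)$.
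- (Mazur's lemma.) The weak limit of a sequence lies in the closed convex hull of each tail.
- (Opial's lemma.) Let $Z\ne\emptyset$. If $\|x_k-z\|$ converges for every $z\in Z$ and all weak cluster points of $\{x_k\}$ lie in $Z$, then $\{x_k\}$ converges weakly to a point of $Z$.

For $u\in H$ and $\epsilon\ge0$, let
$$G_\epsilon(u):=\{g\in\mathbf S:\langle g,y-u\rangle\le0\ \text{ for all }y\in\operatorname{lev}_{<f(u)-\epsilon}f\}$$
if this slice is nonempty, and let $G_\epsilon(u):=\{0\}$ otherwise. For continuous quasiconvex $f$, the separation theorem gives $G_\epsilon(u)\neq\emptyset$.

---

**Algorithm 1** Inexact fixed point quasiconvex subgradient method [8]

**Require:** $\{v_k\}\subset(0,\infty)$, $\{\alpha_k\}\subset[0,1)$; errors $\{\epsilon_k\}\subset[0,\infty)$; noise $\{r_k^f\},\{r_k^T\}\subset H$.

1. $x_1\in H$.
2. **for** $k=1,2,\ldots$ **do**
3. $\quad u_k:=x_k$.
4. $\quad g_k\in G_{\epsilon_k}(u_k)$.
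5. $\quad x_{k+1}:=\alpha_kx_k+(1-\alpha_k)\big(T(x_k-v_k(g_k+r_k^f))+r_k^T\big)$.
6. **end for**

---

We depart from [8] in two small ways. We allow $\alpha_k=0$, and we take $g_k=0$ instead of an arbitrary unit vector when the slice is empty. A sequence generated by the algorithm is called a *run*. All results hold for every choice of $g_k$ in Step 4. We write
$$\beta_k:=1-\alpha_k,\qquad t_k:=\sum_{i<k}v_i,\qquad e_k:=v_k\|r_k^f\|+\|r_k^T\|,\qquad E_k:=\sum_{i<k}e_i,\qquad E:=\sum_{i=1}^\infty e_i .$$

**Assumption 2.1.**

- (A1) $f\colon H\to\mathbb R$ is continuous and quasiconvex.
- (A2) $T$ is firmly nonexpansive and $X^\star\neq\emptyset$.
- (A3) Every point of $X$ that is a local minimizer of $f$ on $H$ is a global minimizer of $f$ on $H$.
- (A4) $\beta_k\ge b$ for some $b\in(0,1]$ and all $k$, $\sum_kv_k=\infty$, and $E<\infty$.

Condition (A3) holds for convex, pseudoconvex, and semistrictly quasiconvex functionals. Some condition of this kind is needed to single out a limit. For example, let $X=H=\mathbb R^2$ and $f=\min\{\operatorname{dist}(\cdot,\mathbf B),1\}$. A run starting at $(10,0)$ may head directly for the origin, or it may first travel a unit distance in the direction $(-1,-1)$, however small its steps are.

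The next conditions are used only in Theorem 3.7(iii).

**Assumption 2.2.** There is $\bar r>0$ for which the following hold.

- (B1) For some $\kappa>0$ and $q\ge1$, we have $\operatorname{dist}(x,X)^q\le\kappa\|x-Tx\|$ whenever $\operatorname{dist}(x,X)\le\bar r$.
- (B2) $X$ is bounded, $f$ is $L$-Lipschitz on $X+2\bar r\mathbf B$, and there are $\bar z\in H$ and $\gamma>0$ such that $f((1-\tau)y+\tau\bar z)\le f(y)-\gamma\tau$ for all $y\in X$ and $\tau\in[0,1]$.

By the Łojasiewicz inequality, (B1) holds for every semialgebraic $T$ on $\mathbb R^m$ with bounded $X$.

Condition (B2) covers fractional programs in which the constraint is active. Suppose that $f=\phi/\chi$ on a bounded convex set $U$ containing $X+2\bar r\mathbf B$ and a point $\bar z$ with $f(\bar z)<f_\star$. Suppose also that $\phi\ge0$ is convex, $\chi$ is concave, both are Lipschitz on $U$, and $\inf_U\chi>0$. The convexity of $\phi-f(y)\chi$ then gives (B2) with $\gamma=\chi(\bar z)(f_\star-f(\bar z))/\sup_U\chi$.

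When $H=\mathbb R^m$ and (B1) holds, we also consider the **probing variant** of Algorithm 1. In this variant, Step 3 takes $u_k$ to be a maximizer of $f$ among the $2m$ points
$$x_k\pm\sqrt m\,\rho_k\mathbf e_i\quad(i=1,\dots,m),\qquad\text{where }\rho_k:=(\kappa\|x_k-Tx_k\|)^{1/q} \tag{2.2}$$
and $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis. The convex hull of these points contains $x_k+\rho_k\mathbf B$, so $f\le f(u_k)$ on that ball. Unless this variant is mentioned, $u_k=x_k$.

**Proposition 2.3.** *Let $s,A,B,P\ge0$. If $s\le\sqrt A+B$, then $\sqrt{s^2+P}\le\sqrt{A+P}+B$. Consequently, nonnegative sequences with $s_{k+1}\le(s_k^2+P_k)^{1/2}+Q_k$ satisfy*
$$s_k\le\Big(s_1^2+\sum_{i<k}P_i\Big)^{1/2}+\sum_{i<k}Q_i ,$$
*and $\{s_k\}$ converges if $\sum_k(P_k+Q_k)<\infty$.*

*Proof.* The first claim is the triangle inequality for $(\sqrt A,\sqrt P)+(B,0)$ in $\mathbb R^2$, and the second follows by induction. Applying the second claim from an arbitrary starting index gives $\limsup_k s_k\le\liminf_k s_k<\infty$. □

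The following proposition deals with ties and near ties between objective values.

**Proposition 2.4.** *Let (A1)–(A3) hold, and let $y\in X$ and $\theta>0$. There is $\delta>0$ such that, for all $u\in H$, $\epsilon\ge0$, and $g\in G_\epsilon(u)$,*
$$f(y)\le f(u)-\epsilon+\delta\quad\Longrightarrow\quad\langle g,y-u\rangle\le\theta .$$
*In particular, $f(y)\le f(u)-\epsilon$ implies $\langle g,y-u\rangle\le0$.*

*Proof.* We may assume that $\operatorname{lev}_{<f(u)-\epsilon}f\neq\emptyset$. If $y$ is a global minimizer on $H$, it belongs to this slice, and any $\delta$ will do. Otherwise, (A3) provides $y'$ with $\|y'-y\|\le\theta$ and $f(y')<f(y)$. Take $0<\delta<f(y)-f(y')$. Then $y'$ belongs to the slice, so $\langle g,y-u\rangle\le\langle g,y-y'\rangle\le\theta$. □

## 3. Convergence and Stability Analysis

Assumption 2.1 is in force in Lemmas 3.1–3.6. We begin with two estimates for a single iteration.

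**Lemma 3.1.** *For every run of Algorithm 1 or its probing variant, and every $z\in X$,*
$$\|x_{k+1}-z\|\le\big(\|x_k-z\|^2+2\beta_kv_k\langle g_k,z-x_k\rangle+v_k^2\big)^{1/2}+e_k, \tag{3.1}$$
$$\|x_{k+1}-z\|\le\big(\|x_k-z\|^2-b\|x_k-Tx_k\|^2\big)^{1/2}+v_k+e_k. \tag{3.2}$$

*Proof.* The point $x':=\alpha_kx_k+\beta_kT(x_k-v_kg_k)$ is within $e_k$ of $x_{k+1}$, and
$$\|x'-z\|^2\le\alpha_k\|x_k-z\|^2+\beta_k\|x_k-v_kg_k-z\|^2 .$$
Expanding the last square gives (3.1). The point $x'':=\alpha_kx_k+\beta_kTx_k$ is within $v_k+e_k$ of $x_{k+1}$, and firm nonexpansivity gives
$$\|x''-z\|^2\le\alpha_k\|x_k-z\|^2+\beta_k\big(\|x_k-z\|^2-\|x_k-Tx_k\|^2\big).$$
This proves (3.2). □

The next convergence criterion requires no regularity of $T$.

**Lemma 3.2.** *Consider a run of Algorithm 1 or its probing variant with $\sum_kv_k^2<\infty$ and $\epsilon_k\to0$. Suppose that*
$$\sum_kv_k\langle g_k,z-x_k\rangle_+<\infty \tag{3.3}$$
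*for every $z$ in a dense subset $Z$ of $X^\star$. Then $\{x_k\}$ converges weakly to a point of $X^\star$.*

*Proof.* By (3.1) and Proposition 2.3, $\|x_k-z\|$ converges for every $z\in Z$, and hence for every $z\in X^\star$. In particular, $\{x_k\}$ is bounded. Since $v_k+e_k\to0$, inequality (3.2) gives $\|x_k-Tx_k\|\to0$. Thus all weak cluster points lie in $X$. In both versions of the algorithm, we also have $\|u_k-x_k\|\to0$ and $f(u_k)\ge f(x_k)$.

Fix $z\in Z$. Squaring (3.1) gives, for some constant $C_0$,
$$2\beta_kv_k\langle g_k,x_k-z\rangle\le\|x_k-z\|^2-\|x_{k+1}-z\|^2+v_k^2+C_0e_k .$$
Summing and using (3.3), we obtain $\sum_kv_k\langle g_k,x_k-z\rangle_+<\infty$.

Let $\ell>f_\star$, and choose $\rho>0$ such that $f<(\ell+f_\star)/2$ on $z+2\rho\mathbf B$. If $k$ is large and $f(x_k)>\ell$, this ball lies in $\operatorname{lev}_{<f(u_k)-\epsilon_k}f$. Then $\langle g_k,u_k-z\rangle\ge2\rho$, and so $\langle g_k,x_k-z\rangle\ge\rho$. Therefore,
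$$\sum_{k:\,f(x_k)>\ell}v_k<\infty\qquad\text{for every }\ell>f_\star. \tag{3.4}$$

Now suppose that $x_{k_i}\rightharpoonup p$, so that $p\in X$. By (3.4), we may pass to a subsequence for which
$$\sum_{k\ge k_i:\ f(x_k)>f_\star+1/i}v_k\le\frac1i .$$
Let $l_i$ be the first index $k\ge k_i$ with $f(x_k)\le f_\star+1/i$. It exists because $\sum_kv_k=\infty$. Inequality (3.2) yields
$$\|x_{l_i}-p\|\le\|x_{k_i}-p\|+\frac1i+(E-E_{k_i}). \tag{3.5}$$
Along a further subsequence, $x_{l_i}\rightharpoonup p'\in X$, and weak lower semicontinuity gives $p'\in X^\star$. Put $\lambda:=\lim_k\|x_k-p'\|^2$. Expanding the squares about $p'$, we find
$$\|x_{l_i}-p\|^2\to\lambda+\|p-p'\|^2,\qquad\|x_{k_i}-p\|^2\to\lambda-\|p-p'\|^2 .$$
By (3.5), $p=p'\in X^\star$. Opial's lemma now applies. □

A *reference run* from $a\in X$ is a sequence
$$y_1=a,\qquad y_{j+1}=P_X(y_j-w_jh_j),\qquad h_j\in G_0(y_j),$$
where $w_j>0$, $\sum_jw_j=\infty$, and $W:=\sum_jw_j^2<\infty$. It is an exact run of Algorithm 1 with $P_X$ in place of $T$, and it is used only in the analysis. By Proposition 2.4 and Lemma 3.2, it converges weakly to some $y_\infty\in X^\star$. Define
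$$\Phi_j(x):=\|y_{j+1}-x\|^2-\|y_j-x\|^2-w_j^2,$$
$$\hat f(x):=\sup\{f(x'):\|x'-x\|\le\operatorname{dist}(x,X)\}.$$
The functional $\Phi_j$ is affine and continuous. Moreover, $\hat f=f$ on $X$, and $\hat f(x)\ge f(P_Xx)\ge f_\star$ for all $x$.

**Lemma 3.3.** *We have $\Phi_j(x)\le0$ in each of the following cases:*

*(a) $x\in X$ and $f(x)\le f(y_j)$;*

*(b) $x\in H$ and $\hat f(x)<f(y_j)$.*

*Proof.* Put $d:=\operatorname{dist}(x,X)$ and $n_j:=y_j-w_jh_j-y_{j+1}$. Then $\|n_j\|\le w_j$ and $\langle n_j,P_Xx-y_{j+1}\rangle\le0$. Hence,
$$\|y_{j+1}-x\|^2\le\|y_j-w_jh_j-x\|^2+2\langle n_j,x-y_{j+1}\rangle\le\|y_j-w_jh_j-x\|^2+2w_jd .$$
It follows that $\Phi_j(x)\le2w_j(\langle h_j,x-y_j\rangle+d)$. In case (a), $d=0$ and Proposition 2.4 applies. In case (b), $h_j$ is a unit vector and $x+dh_j\in\operatorname{lev}_{<f(y_j)}f$, so $\langle h_j,x-y_j\rangle+d\le0$. □

We can now compare a run with a reference run.

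**Lemma 3.4.** *Consider a run of Algorithm 1 or its probing variant with $\sum_kv_k^2<\infty$ and $\epsilon_k\to0$. Suppose that numbers $\omega_k\ge0$ satisfy $\sum_kv_k\omega_k<\infty$ and*
$$\langle g_k,y-x_k\rangle\le\omega_k\qquad\text{for all }y\in X\text{ with }f(y)\le\hat f(x_k). \tag{3.6}$$
*Then $x_k\rightharpoonup x_\infty\in X^\star$, and every reference run from $a\in X$ satisfies*
$$\|x_\infty-y_\infty\|\le\Big(\|x_1-a\|^2+W+\sum_k(v_k^2+2v_k\omega_k)\Big)^{1/2}+E .$$

*Proof.* Condition (3.6) applies to every $y\in X^\star$, so Lemma 3.2 gives the convergence. For $k,j\in\mathbb N\cup\{\infty\}$, put
$$\Delta(k,j):=\Big(\|x_1-a\|^2+\sum_{i<j}w_i^2+\sum_{i<k}(v_i^2+2v_i\omega_i)\Big)^{1/2}+\sum_{i<k}e_i .$$
Define a walk on pairs of indices, starting at $(1,1)$. From $(k,j)$, move to $(k+1,j)$ if $f(y_j)\le\hat f(x_k)$, and move to $(k,j+1)$ otherwise.

For a move of the first kind, use (3.1) with $z=y_j$ and (3.6). For a move of the second kind, use Lemma 3.3(b). By Proposition 2.3, every visited pair satisfies
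$$\|x_k-y_j\|\le\Delta(k,j). \tag{3.7}$$
There are three possibilities.

If both indices tend to infinity, the assertion follows from (3.7) and weak lower semicontinuity of the norm.

If the first index remains at $k_0$ forever, then $\|x_{k_0}-y_\infty\|\le\Delta(k_0,\infty)$. Since $y_\infty\in X^\star$, we can apply (3.1) and (3.6) to $y_\infty$ at every $k\ge k_0$. This gives $\|x_k-y_\infty\|\le\Delta(k,\infty)$, and we let $k\to\infty$.

If the second index remains at $j_0$ forever, then $\|x_\infty-y_{j_0}\|\le\Delta(\infty,j_0)$. Since $x_\infty\in X^\star$, Lemma 3.3(a) gives $\|x_\infty-y_j\|\le\Delta(\infty,j)$ for all $j\ge j_0$, and we let $j\to\infty$. □

**Lemma 3.5.** *There is a unique mapping $\Pi\colon X\to X^\star$ such that every reference run from $a$ satisfies $\|y_\infty-\Pi(a)\|\le\sqrt W$. It is nonexpansive, fixes every point of $X^\star$, and depends only on $f$ and $X$. Under the hypotheses of Lemma 3.4,*
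$$\|x_\infty-\Pi(a)\|\le\Big(\|x_1-a\|^2+\sum_k(v_k^2+2v_k\omega_k)\Big)^{1/2}+E\qquad(a\in X). \tag{3.8}$$

*Proof.* By Proposition 2.4, a reference run satisfies (3.6) with $\omega_k=0$. Hence, two reference runs from $a$ and $a'$ satisfy
$$\|y_\infty-y'_\infty\|^2\le\|a-a'\|^2+W+W' .$$
With $a=a'$, this shows that $y_\infty$ has a norm limit $\Pi(a)\in X^\star$ as $W\to0$, independently of all choices. Letting $W'\to0$ gives the defining estimate, which determines $\Pi$ uniquely. Letting $W,W'\to0$ for general $a,a'$ gives nonexpansivity.

If $a\in X^\star$, Lemma 3.3(a) gives $\|y_j-a\|^2\le W$ for all $j$, so $\Pi(a)=a$. Finally, (3.8) follows by letting $W\to0$ in Lemma 3.4. □

For a general $T$, a small residual $\|x_k-Tx_k\|$ does not imply a small distance to $X$, and (3.6) is not available. The next lemma overcomes this difficulty. Its proof arranges that only finitely many reference points matter while $t_k$ stays bounded, so weak closeness to $X$ suffices.

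**Lemma 3.6.** *Let $H$ be separable, $a\in X$, and $M,\eta>0$. There is a nonincreasing function $\psi\colon[0,\infty)\to(0,1]$, depending only on $f,T,b,a,M,\eta$, such that every run of Algorithm 1 with*
$$\max\{v_k,\epsilon_k\}\le\psi(t_k)\qquad(k\in\mathbb N) \tag{3.9}$$
*converges weakly to some $x_\infty\in X^\star$. If, in addition, $\|x_1-a\|+E\le M$, then*
$$\|x_\infty-\Pi(a)\|\le\|x_1-a\|+E+13\eta .$$

*Proof.* (Choice of $\psi$). Fix a reference run from $a$ with $W\le\eta^2$. By Mazur's lemma, there are indices $1=j_0<j_1<\cdots$ such that
$$\operatorname{dist}\big(y_\infty,\operatorname{conv}\{y_j:j_{i-1}\le j\le j_i\}\big)\le\eta\qquad(i\ge1). \tag{3.10}$$
Let $z_0,z_1,\ldots$ be a dense sequence in $X^\star$ with $z_0=y_\infty$. For $n=0,1,\ldots$, put
$$M_n:=M+2n+2,\qquad J_n:=j_{\lceil(n+1)/\eta\rceil},\qquad Y_n:=\{y_1,\dots,y_{J_n},z_0,\dots,z_n\}.$$
Since $Y_n$ is finite, Proposition 2.4 provides $\delta_n>0$ with the following property.

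(a) If $y\in Y_n$, $\epsilon\le\delta_n$, $g\in G_\epsilon(x)$, and $f(y)\le f(x)+\delta_n$, then $\langle g,y-x\rangle\le2^{-n}\eta^2$.

Next, there is $\delta_n'>0$ such that every $x\in a+M_n\mathbf B$ with $\|x-Tx\|\le\delta_n'$ has the following two properties.

(b) $f(x)\ge f_\star-\delta_n$.

(c) If $j\le J_n$ and $f(x)\le f(y_j)$, then $\Phi_j(x)\le w_j^2$.

Indeed, otherwise one of these finitely many requirements would fail along a bounded sequence with residuals tending to zero. That sequence has a weak cluster point $p\in X$. Failure of (b) gives $f(p)\le f_\star-\delta_n$, which is impossible. Failure of (c) gives $f(p)\le f(y_j)$ and $\Phi_j(p)\ge w_j^2>0$, contrary to Lemma 3.3(a).

Choose a positive nonincreasing sequence $\{\psi_n\}$ with
$$\psi_n\le\min\Big\{1,\ \delta_n,\ 2^{-n}\eta^2,\ \frac{2^{-n}\eta\,b\,(\delta_n')^2}{2M_n^3}\Big\},$$
and let $\psi:=\psi_n$ on $[n,n+1)$.

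(Convergence). Consider a run satisfying (3.9). The sets $I_n:=\{k:n\le t_k<n+1\}$ are finite, and $\sum_{k\in I_n}v_k\le2$. Hence, $\sum_kv_k^2\le4\eta^2$ and $\epsilon_k\to0$. Call $k\in I_n$ *regular* if $\|x_k-Tx_k\|\le\delta_n'$, and *exceptional* otherwise.

Let $n_0\ge0$ be the least integer with $\|x_1-a\|+E\le M+n_0$, and let $n\ge n_0$. For $k\in I_0\cup\dots\cup I_n$, inequality (3.2) gives $\|x_k-a\|\le M_n$, and then
$$\|x_{k+1}-a\|\le\|x_k-a\|-\frac{b}{2M_n}\|x_k-Tx_k\|^2+v_k+e_k .$$
Summing over these indices gives $b\sum\|x_k-Tx_k\|^2\le2M_n^2$. Thus $I_n$ contains at most $2M_n^2/(b(\delta_n')^2)$ exceptional indices, and
$$\sum_{k\in I_n\text{ exceptional}}v_k\le\frac{2^{-n}\eta}{M_n}\qquad(n\ge n_0). \tag{3.11}$$

Fix $i$, and let $k\in I_n$ with $n\ge\max\{i,n_0\}$. If $k$ is regular, (a) and (b) give $\langle g_k,z_i-x_k\rangle\le2^{-n}\eta^2$. If $k$ is exceptional, this inner product is at most $\|z_i-a\|+M_n$. In view of (3.11), condition (3.3) holds for every $z_i$. Lemma 3.2 gives $x_k\rightharpoonup x_\infty\in X^\star$.

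(Comparison). Assume now that $n_0=0$. Define a walk starting at $(1,1)$. From $(k,j)$, move to $(k,j+1)$ if $k$ is regular and $f(x_k)\le f(y_j)$. Otherwise, move to $(k+1,j)$. Let $\tau_i$ be the value of $t_k$ when the second index first reaches $j_i$, so that $\tau_0=0$. Stop the walk on reaching $j_i$, $i\ge1$, if $\tau_i-\tau_{i-1}\le\eta$.

At a nonterminal pair with $j\ge j_i$, we have $t_k\ge\tau_i\ge i\eta$. Therefore, every nonterminal pair with $k\in I_n$ has $j<J_n$. We can consequently estimate each move as follows.

- When $j$ advances, (c) shows that the squared distance $\|x_k-y_j\|^2$ increases by at most $2w_j^2$.
- When a regular $k\in I_n$ advances, we have $f(y_j)<f(x_k)$. By (a) and (3.1), Proposition 2.3 applies with increments $P=v_k^2+2^{1-n}\eta^2v_k$ and $Q=e_k$.
- When an exceptional $k$ advances, (3.2) shows that the distance increases by at most $v_k+e_k$.

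The increments under the square root total at most $2\eta^2+4\eta^2+8\eta^2<16\eta^2$. Since $M_n\ge2$, the exceptional step sizes total at most $\eta$ by (3.11). Thus every visited pair satisfies
$$\|x_k-y_j\|\le\|x_1-a\|+E_k+5\eta. \tag{3.12}$$

Suppose first that the walk never stops. Then $k\to\infty$, because $j$ is bounded while $k$ is fixed. If $j\to\infty$ as well, pass to the weak limit in (3.12). If $j$ is eventually constant, let $k\to\infty$ in (3.12) and use $\|x_\infty-y_\infty\|\le\|x_\infty-y_j\|+\sqrt W$, which follows from Lemma 3.3(a). In either case,
$$\|x_\infty-y_\infty\|\le\|x_1-a\|+E+6\eta .$$

Suppose next that the walk stops at $(k^*,j_i)$. Each $j\in[j_{i-1},j_i]$ was paired with some $k\le k^*$ satisfying $t_{k^*}-t_k\le\eta$. Since $y_j\in X$, inequalities (3.2) and (3.12) give
$$\|x_{k^*}-y_j\|\le\|x_1-a\|+E_{k^*}+6\eta\qquad(j_{i-1}\le j\le j_i).$$
The same bound holds on the convex hull of these points. By (3.10),
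$$\|x_{k^*}-y_\infty\|\le\|x_1-a\|+E_{k^*}+7\eta .$$
From $k^*$ onward, compare $x_k$ with the fixed point $z_0=y_\infty$. By (a) and (b), the preceding estimates for regular and exceptional indices remain valid. They add at most $5\eta+E-E_{k^*}$, so
$$\|x_\infty-y_\infty\|\le\|x_1-a\|+E+12\eta .$$
In both cases, the assertion follows from $\|y_\infty-\Pi(a)\|\le\eta$. □

We now state the main theorem.

**Theorem 3.7.** *Let Assumption 2.1 hold. There is a nonexpansive retraction $\Pi$ of $X$ onto $X^\star$, depending only on $f$ and $X$, with the following properties for every $a\in X$.*

*(i) (Arbitrary mapping.) Let $H$ be separable and let $M,\eta>0$. There is a nonincreasing function $\psi\colon[0,\infty)\to(0,1]$, depending only on $f,T,b,a,M,\eta$, such that every run with $\max\{v_k,\epsilon_k\}\le\psi(t_k)$ for all $k$ converges weakly to some $x_\infty\in X^\star$. If $\|x_1-a\|+E\le M$, then*
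$$\|x_\infty-\Pi(a)\|\le\|x_1-a\|+E+\eta .$$

*(ii) (Feasible iterates.) Suppose that $\sum_kv_k^2<\infty$ and that $\epsilon_k=0$ and $x_k\in X$ for all $k$. The last condition holds if $T=P_X$, $x_1\in X$, and $r_k^T=0$. Then $x_k\rightharpoonup x_\infty\in X^\star$, and*
$$\|x_\infty-\Pi(a)\|\le\Big(\|x_1-a\|^2+\sum_kv_k^2\Big)^{1/2}+E .$$

*(iii) (Error bound.) Let (B1) hold, let $K\ge1$, and put $\nu:=2q/(2q-1)$. Suppose either that (B2) holds and Algorithm 1 is used, or that $H=\mathbb R^m$ and the probing variant is used with $\epsilon_k=0$. There are constants $c_0,C>0$, depending only on the problem, $b$, and $K$, with the following property. If $v_k+e_k\le Kv_k$ for all $k$, $\epsilon_k\to0$, $\sum_kv_k\epsilon_k<\infty$, and*
$$V:=\operatorname{dist}(x_1,X)^2+\sum_kv_k^\nu\le c_0,$$
*then $x_k\rightharpoonup x_\infty\in X^\star$, and*
$$\|x_\infty-\Pi(a)\|\le\Big(\|x_1-a\|^2+CV+C\sum_kv_k\epsilon_k\Big)^{1/2}+E .$$

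*Proof.* Take $\Pi$ from Lemma 3.5. Part (i) is Lemma 3.6 with $\eta/13$ in place of $\eta$. In part (ii), $\hat f(x_k)=f(x_k)$. Proposition 2.4 then gives (3.6) with $\omega_k=0$, and Lemma 3.4 and (3.8) apply.

For part (iii), put $d_k:=\operatorname{dist}(x_k,X)$ and define $\rho_k$ as in (2.2). We require $c_0\le1$, so that $v_k\le1$ and $v_k^2\le v_k^\nu$. Taking $z=P_Xx_k$ in (3.2) and squaring gives
$$d_{k+1}^2\le d_k^2-b\kappa^{-2}\rho_k^{2q}+2Kv_kd_k+K^2v_k^2 .$$
If $d_k\le\bar r$, then $d_k\le\rho_k$ by (B1). The exponents $2q$ and $\nu$ are conjugate, so Young's inequality bounds $(2K+1)v_k\rho_k$ by $b\kappa^{-2}\rho_k^{2q}$ plus a constant multiple of $v_k^\nu$. Hence, for some $C_1\ge1$,
$$d_{k+1}^2+v_k\rho_k\le d_k^2+C_1v_k^\nu\qquad\text{whenever }d_k\le\bar r .$$
Put $c_0:=\min\{1,\bar r^2/C_1\}$. By induction,
$$d_k\le\bar r,\qquad d_k\le\rho_k,\qquad\sum_kv_k\rho_k\le C_1V. \tag{3.13}$$
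It remains to verify (3.6). Let $y\in X$ satisfy $f(y)\le\hat f(x_k)$.

In the probing variant, $d_k\le\rho_k$ gives $\hat f(x_k)\le f(u_k)$. Thus $\langle g_k,y-u_k\rangle\le0$ by Proposition 2.4, and we may take $\omega_k:=\sqrt m\,\rho_k$.

Under (B2), we have $f(y)\le f(x_k)+Ld_k$. Put $\Lambda:=\operatorname{diam}(X\cup\{\bar z\})$ and $\tau:=(Ld_k+\epsilon_k)/\gamma$. If $\tau<1$, then $(1-\tau')y+\tau'\bar z\in\operatorname{lev}_{<f(x_k)-\epsilon_k}f$ for every $\tau'\in(\tau,1]$. Letting $\tau'\downarrow\tau$ gives $\langle g_k,y-x_k\rangle\le\tau\Lambda$. If $\tau\ge1$, then $\langle g_k,y-x_k\rangle\le\Lambda+d_k\le\tau\Lambda+d_k$. We may therefore take
$$\omega_k:=d_k+\Lambda(Ld_k+\epsilon_k)/\gamma .$$
In both cases, (3.13) bounds $\sum_kv_k\omega_k$ by a constant multiple of $V+\sum_kv_k\epsilon_k$. Lemma 3.4 and (3.8) give the result. □

Step sizes admissible in (i) always exist: the recursion $v_k:=\psi(t_k)$ gives $\sum_kv_k=\infty$. In (iii), one can take $v_k=c/k$ with $c>0$ small. The power-sum condition there plays the role of the summability condition of Attouch and Czarnecki [2] for convex penalized dynamics.

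The initial point need not be close to $X$ for the limit to be identified.

**Corollary 3.8.** *Let Assumption 2.1 hold and let $H$ be separable. Fix $x_1\in H$ and $\{\alpha_k\}$. Suppose that the sequence $\bar x_1:=x_1$, $\bar x_{k+1}:=\alpha_k\bar x_k+\beta_kT\bar x_k$ converges in norm to a point $a\in X$, as it always does in finite dimensions. For any $M,\eta>0$, there is a positive nonincreasing $\psi$ such that every run satisfying (3.9) and $E\le M$ converges weakly to some $x_\infty\in X^\star$ with*
$$\|x_\infty-\Pi(a)\|\le E+3\eta .$$

*Proof.* Choose $l$ with $\|\bar x_l-a\|\le\eta$. Take the function in Theorem 3.7(i) for $a$, $M+2\eta$, and $\eta$, and replace it by its minimum with $\eta/l$. Nonexpansivity gives $\|x_l-\bar x_l\|\le t_l+E_l$, so $\|x_l-a\|\le E_l+2\eta$. Since $\psi$ is nonincreasing, Theorem 3.7(i) applies to the run $\{x_k\}_{k\ge l}$, whose total noise is $E-E_l$. □

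For the projected method, the theorem also covers a constant step size and persistent noise when the run stops at a target level.

**Corollary 3.9.** *Let (A1)–(A3) hold. Suppose that $T=P_X$, $x_1=a\in X$, $\beta_k\ge b>0$, $v_k=v$, $\epsilon_k=0$, $r_k^T=0$, and $\|r_k^f\|\le R_f$. Let $\ell>f_\star$, $z\in X^\star$, and $\rho>0$ satisfy $f\le\ell$ on $z+\rho\mathbf B$, and put $D:=\|a-z\|$. If $2R_fD+v(1+R_f)^2\le\rho$, then the run first reaches a point $x_{N+1}$ with $f(x_{N+1})\le\ell$ after $N\le D^2/(bv\rho)$ steps, and*
$$\|x_{N+1}-\Pi_\ell(a)\|\le D\sqrt{\frac{v}{b\rho}}+\frac{R_fD^2}{b\rho},$$
*where $\Pi_\ell$ is the retraction associated with $\max\{f,\ell\}$ and $X$.*

*Proof.* While $f(x_k)>\ell$, we have $\langle g_k,x_k-z\rangle\ge\rho$, and hence
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\beta_kv\big(2\rho-2R_f\|x_k-z\|-v(1+R_f)^2\big).$$
By induction, $\|x_k-z\|\le D$ and the squared distance falls by at least $bv\rho$ at each such step. This bounds $N$.

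These $N$ steps are also valid for $\max\{f,\ell\}$, which satisfies (A1)–(A3). Continue the run for this objective without noise, using nonsummable step sizes whose squares have an arbitrarily small sum. All subsequent subgradients are zero, so the run stays at $x_{N+1}$. Theorem 3.7(ii) gives $\|x_{N+1}-\Pi_\ell(a)\|\le v\sqrt N+NvR_f$. □

For Lipschitz $f$, one can take $\rho$ proportional to $\ell-f_\star$. The estimate then has the same order as the reproducibility bound for nonsmooth convex objectives with inexact gradients in [1].

Let us turn to the limits of Theorem 3.7. The first example uses a maximum of coordinates, as do the convex lower bounds in [1, 3].

**Proposition 3.10.** *Let $\sum_kv_k=\infty$, $\sum_kv_k^2<\infty$, $\alpha_k=0$, and $D,E\ge0$. Among the problems and runs in Theorem 3.7(ii) with $\|x_1-a\|=D$ and total noise $E$, the supremum of $\|x_\infty-\Pi(a)\|$ is $(D^2+\sum_kv_k^2)^{1/2}+E$.*

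*Proof.* Let $H=\mathbb R\oplus\ell^2$, where $\ell^2$ has the standard basis $\mathbf e_0,\mathbf e_1,\ldots$. Put $X:=\{0\}\oplus\ell^2$, $T:=P_X$, and
$$f(s,x):=\tau s+\sup_{i\ge0}\langle x,\mathbf e_i\rangle\qquad(\tau>0).$$
This functional is convex and Lipschitz. The point $a:=0$ lies in $X^\star$, so $\Pi(a)=0$.

Start at $x_1:=(0,-D\mathbf e_0)$ and take $g_k:=(\tau,\mathbf e_k)/\sqrt{1+\tau^2}$. Use noise only at one index $N\ge2$, with $r_N^f:=-Ex_N/(v_N\|x_N\|)$. All coordinates of $x_k$ are nonpositive and its $\mathbf e_k$-coordinate is zero. Hence, $g_k\in G_0(x_k)$. Finally,
$$\|x_\infty\|\ge\|x_N\|+E=\Big(D^2+\frac1{1+\tau^2}\sum_{k<N}v_k^2\Big)^{1/2}+E .$$
Let $N\to\infty$ and $\tau\to0$. □

By Theorem 3.7(ii), one step-size sequence serves all objectives when $T=P_X$. The next theorem shows that this fails already for $T=(\mathrm{Id}+P_X)/2$.

**Theorem 3.11.** *Let $H=\mathbb R^2$ and $T(\xi,\zeta):=(\xi,\zeta/2)$, so that $X=\mathbb R\times\{0\}$. Let $v_k\to0$, $\sum_kv_k=\infty$, and $\beta_k\ge b>0$, and let $\{c_n\}$ be any real sequence. There is a Lipschitz quasiconvex $f$ without local minimizers on $H$ such that $X^\star=X$, $f-f_\star\le\operatorname{dist}(\cdot,X^\star)$, and every run from $x_1=0$ with $\epsilon_k=0$ and no noise has the following properties.*

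*(i) There are indices $m_1<m_2<\cdots$ with $\|x_{m_n}-(c_n,0)\|\to0$.*

*(ii) If $\{c_n\}$ is bounded, then $\{x_k\}$ is bounded.*

*Proof.* (Parameters). Define
$$\sigma_1:=0,\qquad\sigma_{k+1}:=(1-\beta_k/2)\sigma_k+\beta_kv_k/2 .$$
Then $\sigma_k>0$ for $k\ge2$, and $\sigma_k\to0$. Put $\theta_1:=1/2$ and $l_0:=1$. Given $\theta_n$ and $l_{n-1}$, choose $k_n>l_{n-1}$ such that $\sigma_k\le\theta_n$ for all $k\ge k_n$. Then choose $l_n>k_n$ such that
$$\frac{b\theta_n}2\sum_{k_n\le k<l_n}v_k>|c_n|+t_{k_n}, \tag{3.14}$$
and put
$$\lambda_n:=\frac18\min_{k_n\le k<l_n}\sigma_k,\qquad\theta_{n+1}:=\frac{\lambda_n}{2(t_{l_n}+|c_{n+1}|+2)} .$$
These choices give $\theta_n\le1/2$, $\lambda_n\le\theta_n/8$, and $\lambda_{n+1}\le\lambda_n/32$.

(The objective). Define
$$p_n(\xi,\zeta):=\zeta-\theta_n|\xi-c_n|,\qquad F_n:=-\lambda_n(2+\tanh p_n)-2(p_n-\theta_n)_+,$$
$$f(\xi,\zeta):=\max\Big\{-\zeta,\ \sup_nF_n(\xi,\zeta)\Big\}.$$
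Each $F_n$ is a strictly decreasing function of the concave function $p_n$, so it is quasiconvex. It is also $4$-Lipschitz and satisfies $F_n<-\lambda_n$. Hence, $f$ is quasiconvex and $4$-Lipschitz, and $f=-\zeta$ when $\zeta\le0$.

The open sets $U_n:=\{(\xi,\zeta):|\xi|<t_{l_n}+1,\ \zeta>\lambda_n\}$ exhaust the open upper half-plane. On $U_n$, for $i>n$,
$$\theta_i(|\xi-c_i|+1)\le\lambda_{i-1}/2<\zeta/2,$$
and so $F_i\le-\zeta$. Therefore,
$$f=\max\{-\zeta,F_1,\dots,F_n\}\quad\text{on }U_n. \tag{3.15}$$
In particular, $f<0$ when $\zeta>0$. This proves that $f_\star=0$, $X^\star=X$, and $f\le\operatorname{dist}(\cdot,X^\star)$.

All the functions in (3.15) decrease strictly in the directions $(\pm1,1)$. Thus $f$ decreases strictly in these directions at every point, and it has no local minimizer. It also follows that every $g=(g^{(1)},g^{(2)})\in G_0(x)$ is a unit vector with $g^{(2)}\le-|g^{(1)}|$. In particular, $1/2\le-g^{(2)}\le1$.

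(The run). Write $x_k=(\xi_k,\zeta_k)$. The iteration reads
$$\xi_{k+1}=\xi_k-\beta_kv_kg_k^{(1)},\qquad\zeta_{k+1}=(1-\beta_k/2)\zeta_k-\beta_kv_kg_k^{(2)}/2 .$$
By induction, $|\xi_k|\le t_k$ and $\sigma_k/2\le\zeta_k\le\sigma_k$.

Let $k_n\le k<l_n$. Then $x_k\in U_n$ and $4\lambda_n\le\zeta_k\le\theta_n$. Hence, $F_n(x_k)>-3\lambda_n$, whereas $-\zeta_k\le-4\lambda_n$ and $F_i(x_k)<-32\lambda_n$ for $i<n$. By (3.15), $f=F_n$ near $x_k$. If $\xi_k\ne c_n$, the slice is locally a half-plane, which forces
$$g_k=\frac{(\theta_n\operatorname{sgn}(\xi_k-c_n),\,-1)}{\sqrt{1+\theta_n^2}} .$$
Whenever $|\xi_k-c_n|>v_k$, the step therefore reduces $|\xi_k-c_n|$ by at least $b\theta_nv_k/2$. By (3.14), this cannot happen at every $k\in[k_n,l_n)$. So some $m_n$ in this interval satisfies
$$\|x_{m_n}-(c_n,0)\|\le v_{m_n}+\sigma_{m_n},$$
which proves (i).

Suppose finally that $|c_n|\le c$ for all $n$. If $\xi_k>c$, then $\zeta_k>0$, and (3.15) shows that $f$ decreases strictly at $x_k$ in the direction $(-1,\tau)$ for every $\tau>0$. Letting $\tau\to0$ gives $g_k^{(1)}\ge0$. Similarly, $g_k^{(1)}\le0$ if $\xi_k<-c$. Hence, $|\xi_k|\le c+\sup_iv_i$ for all $k$, which proves (ii). □

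With $c_n=(-1)^n$ and $\alpha_k=1/2$, the example satisfies all of [8, Assumption 2.1], but the run does not converge. If $\{c_n\}$ enumerates the rational numbers, the run is unbounded and every point of $X$ is a cluster point.

For any positive nonincreasing $\psi$, the step sizes $v_k:=\min\{\psi(t_k),1/k\}$ are vanishing and nonsummable. Thus the threshold in Theorem 3.7(i) must depend on $f$. Moreover, this $T$ satisfies (B1) with $q=1$ and $\kappa=2$. An error bound on $T$ alone therefore does not suffice for Algorithm 1, although it suffices for the probing variant under the conditions of Theorem 3.7(iii).

## 4. Conclusion

Under Assumption 2.1, a quasiconvex problem over a fixed point set has a distinguished nonexpansive retraction onto its solution set. In a separable Hilbert space, the inexact fixed point quasiconvex subgradient method converges weakly for every firmly nonexpansive description of the constraint, provided its step sizes and subgradient errors are below a problem-dependent threshold. Within any prescribed range and up to any prescribed tolerance, its limit deviates from this retraction by no more than the initial error and the total noise. We gave explicit estimates for feasible iterates and under error bound conditions, and we showed that no vanishing nonsummable step-size sequence serves all objectives, even for one linear mapping of the plane.

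The general threshold comes from a weak compactness argument and is not explicit. We have not determined whether the exponent $2q/(2q-1)$ in Theorem 3.7(iii) is optimal for $q>1$, or whether the probing variant has a counterpart in infinite dimensions.
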